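# On Ignoring the Voltage Upper Bounds of Optimal Power Flow in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Li, Topcu, and Low proved that a convex relaxation of optimal power flow is exact under conditions that omit the voltage upper bounds. They regarded the omission as reasonable without distributed generators, or under heavy load. We determine how far this holds for loss minimization with no distributed generators and with capacitors that can be switched off. When the load is light, the voltage lower bounds are loose, and $r/x$ is non-decreasing away from the substation, we find the worst overvoltage at the optimum up to a third-order error, over all trees and all capacitor placements and ratings. It is at most of second order in the load, and it can occur at arbitrarily light load once $x/r>1$. Any violation of the ordering of $r/x$ permits a first-order overvoltage. With unlimited compensation at every bus, we find the exact load threshold for overvoltage. We also show that such compensation on a heavily loaded feeder of $N$ identical lines gives a peak squared voltage of order $N^{1-r/|z|}$, where $z$ is the line impedance.

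## I. INTRODUCTION

In a tree network, the optimal power flow (OPF) problem can be written with the branch flow equations of [2] and relaxed to a second-order cone program [3]. We call this relaxation SOCR. Reference [1] proves that SOCR is exact if the voltages have no upper bounds and one of four conditions holds. The condition intended for Volt/VAR control is that real power does not flow backwards and that $r/x$ is non-decreasing away from the substation.

Actual networks do have upper bounds. Remark 3 of [1] argues that they may be dropped if there are no distributed generators or if the load is heavy, since voltages then tend to be low. However, a higher voltage reduces the loss, so a loss minimizer has a reason to use capacitors to raise it.

Later work handles upper bounds through additional conditions or conservative constraints [4]–[6], and relaxations can be inexact on trees in general [7]. The closest result is [4, Theorem 1]. It requires the linearized voltages to respect the upper bounds at every solution of SOCR. This can be guaranteed in advance by testing the linearized voltages at full injection, but that test fails for large capacitor ratings even if the optimum never uses them. The tension between loss and voltage regulation is discussed in [8] using a linear model, and [9] establishes the sign of the response of the loss to the substation voltage. To our knowledge, no earlier work determines how high the optimal voltage can be.

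Suppose that there are no distributed generators, that capacitors can be switched off, and that the voltage lower bounds are loose enough. Let $\kappa$ bound the ratios $x/r$, let $\delta$ bound the loading (defined in Section II), and let $\gamma$ bound the power factors from below. We prove the following.

- (1) If $r/x$ is non-decreasing and $\varepsilon:=\delta\sqrt{1+\kappa^2}\le 1/16$, the worst overvoltage is an explicit function $W(\kappa,\delta,\gamma)\le2\varepsilon^2$, up to $O(\varepsilon^3)$. This function vanishes exactly when $(\kappa^2-1)\delta\le\gamma$. The resulting exactness test for SOCR with upper bounds holds however large the capacitors are.
- (2) Every network in which $r/x$ decreases somewhere admits loads and capacitors that give a first-order overvoltage.
- (3) With unlimited compensation at every bus, there is no overvoltage if $\delta\le(1+\kappa^2)/(2+\kappa^2)^2$. This threshold is best possible for every $\kappa>0$.
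- (4) Consider a feeder of $N$ identical lines with ratio $\kappa$, unlimited capacitors, and one real load at its end. If the load is at least half of the largest feasible load, the peak squared voltage is of order $N^{1-1/\sqrt{1+\kappa^2}}$.

We follow [1] in working with the KKT conditions of SOCR. The power balance multipliers are the usual locational marginal prices [10]. Loading measures similar to $\delta$ appear in solvability conditions such as [11]. It is classical that shunt compensation along a line raises its transfer capacity [12], and (4) quantifies the voltage this requires on a lossy line.

Section II states the problem, Section III gives the results, and Section IV evaluates them. Supporting lemmas and the remaining proofs are in the appendix.

## II. THE VOLT/VAR PROBLEM AND ITS CONVEX RELAXATION

### A. Notation

The network is a tree on buses $0,\dots,N$, with the substation at bus $0$. Each line $(i,j)\in\mathcal L$ is directed away from bus $0$. Let $\mathcal P_j$ be the set of lines between $0$ and $j$, and let $\mathcal D_j$ consist of $j$ and its descendants.

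Bus $j$ has load $s_j=p_j+\mathbf iq_j$ and squared voltage magnitude $v_j$, with $v_0$ fixed. Line $(i,j)$ has impedance $z_{ij}=r_{ij}+\mathbf ix_{ij}$ with $r_{ij},x_{ij}>0$, and ratio $\kappa_{ij}:=x_{ij}/r_{ij}$. Its sending-end power is $S_{ij}=P_{ij}+\mathbf iQ_{ij}$, and its squared current magnitude is $\ell_{ij}$. We write $L_{ij}$ for the real power lost on $(i,j)$ and on all lines downstream of it.

For complex numbers, put $a\cdot a':=\mathrm{Re}(\bar aa')$. We omit line subscripts when the line is clear. The network is *ordered* if $\kappa_{ij}\ge\kappa_{jk}$ for all $(i,j),(j,k)\in\mathcal L$. This is the requirement on $r/x$ in [1, Theorem 1(ii)].

### B. The Optimal Power Flow Problem

**OPF:** minimize $\sum_{\mathcal L}r_{ij}\ell_{ij}$ over $q,S,\ell,v$ subject to, for all $(i,j)\in\mathcal L$,

$$S_{ij}=z_{ij}\ell_{ij}+s_j+\sum_{k:(j,k)\in\mathcal L}S_{jk},\tag{1}$$

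$$v_j=v_i-2z_{ij}\cdot S_{ij}+|z_{ij}|^2\ell_{ij},\tag{2}$$

$$\ell_{ij}=|S_{ij}|^2/v_i,\tag{3}$$

$$v_j\ge\underline v_j,\qquad \underline q_j\le q_j\le\bar q_j.\tag{4}$$

Throughout the paper we assume $0<\underline v_j<v_0$ and the following.

- There are no distributed generators: the given real loads satisfy $p_j\ge0$.
- Capacitors can be switched off: $\bar q_j\ge0$.

We allow $\underline q_j=-\infty$ and $\bar q_j=+\infty$. Solution sets are compact, so sufficiently wide finite limits give the same solutions.

### C. Second-Order-Cone Relaxation

**SOCR** is obtained from OPF by replacing (3) with

$$\ell_{ij}\ge|S_{ij}|^2/v_i.\tag{5}$$

It is *exact* if all of its solutions satisfy (3). If SOCR is feasible and exact, the two problems have the same solutions.

### D. Loading and Overvoltage

The *residual load* $d_j:=p_j+\mathbf i\max\{\underline q_j,0\}$ is the admissible load at bus $j$ that is closest to unity power factor. Define

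$$P^{\rm lin}_{ij}+\mathbf iQ^{\rm lin}_{ij}:=\sum_{k\in\mathcal D_j}d_k,\qquad A_{ij}:=\sum_{k\in\mathcal D_j}|d_k|.$$

The *loading* of an instance is $\max_j\sum_{\mathcal P_j}rA/v_0$. Let $\kappa,\delta>0$ and $\gamma\in[0,1]$. An instance has *type* $(\kappa,\delta,\gamma)$ if all $\kappa_{ij}\le\kappa$, its loading is at most $\delta$, and all $p_j\ge\gamma|d_j|$. We abbreviate

$$K:=\sqrt{1+\kappa^2},\qquad \varepsilon:=K\delta,\qquad b:=\max\{\kappa^2-1,0\}.$$

The *overvoltage* of a feasible point is

$$\Omega:=1-v_0/\hat v,\qquad\text{where }\hat v:=\max_{0\le j\le N}v_j.$$

Thus $\Omega\ge0$, with equality exactly when no bus is above the substation voltage.

## III. OVERVOLTAGE AT THE SOLUTION OF SOCR

Define

$$W:=\max_{0\le y\le\delta}\big[b(2\delta y-\gamma^2y^2)-2\gamma y\big].\tag{6}$$

**Theorem 1:** Let $\varepsilon\le1/16$, and suppose $\underline v_j<(1-3\varepsilon)v_0$ for all $j$.

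(a) For every ordered instance of type $(\kappa,\delta,\gamma)$, SOCR is feasible and exact, and every solution satisfies

$$\Omega\le W+100\varepsilon^3.\tag{7}$$

Moreover, $\Omega=0$ if

$$(\kappa^2-1+5K^2\varepsilon)(1+15\varepsilon)\,\delta\le\gamma.\tag{8}$$

(b) There is an instance of type $(\kappa,\delta,\gamma)$, with at most four buses and $\kappa_{ij}=\kappa$ on every line, whose solutions satisfy $\Omega\ge W-125\varepsilon^3$.

Evaluating (6) gives

$$W=\begin{cases}0,& b\delta\le\gamma,\\ (b\delta-\gamma)^2/(b\gamma^2),& (1-\gamma^2)b\delta\le\gamma<b\delta,\\ (2-\gamma^2)b\delta^2-2\gamma\delta,&\gamma<(1-\gamma^2)b\delta.\end{cases}$$

When power factors are unrestricted ($\gamma=0$), the ratio $x/r=1$ is critical. For $\kappa<1$, condition (8) holds at all sufficiently light loads. For $\kappa>1$, the worst overvoltage is $2(\kappa^2-1)\delta^2+O(\varepsilon^3)$, which is positive however light the load.

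**Corollary 1:** Under the hypotheses of Theorem 1(a), add constraints $v_j\le\bar v_j$ to OPF and SOCR. Suppose either that all $\bar v_j\ge v_0/(1-W-100\varepsilon^3)$, or that (8) holds and all $\bar v_j\ge v_0$. Then the solutions do not change, and SOCR remains exact.

*Proof:* By Theorem 1(a), every solution of the original SOCR satisfies (3) and the added constraints. ■

Theorem 1(b) shows that, up to $O(\varepsilon^3)$, no smaller headroom guarantees that the upper bounds can be ignored. It does not assert that SOCR is inexact when an upper bound is active.

*Remark 1:* The hypothesis on $\underline v$ only serves to keep the lower bounds inactive. By convexity, the conclusions of Theorem 1(a) also hold, for arbitrary $\underline v$, at any solution of SOCR at which no lower bound is active.

In [1], the ordering of $r/x$ is used to prove exactness. The next result shows that it is also necessary for the overvoltage to be of second order.

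**Theorem 2:** Suppose $\kappa_{jk}>\kappa_{ij}$ for some $(i,j),(j,k)\in\mathcal L$. Fix $s_j=\mathbf it$, let $q_k$ range over $(-\infty,0]$, and do the same for $q_i$ if $i\ne0$. Set all other loads to zero. As $t\downarrow0$, every solution of OPF or SOCR satisfies

$$v_k=v_0+\frac{2r_{ij}r_{jk}}{r_{ij}+r_{jk}}(\kappa_{jk}-\kappa_{ij})\,t+o(t).$$

When every bus has enough compensation, the onset of overvoltage can be located exactly, with neither the ordering nor the restriction $\varepsilon\le 1/16$. In this case $d=p$. Put

$$\delta^*:=\frac{1+\kappa^2}{(2+\kappa^2)^2}<\frac14,\qquad U(\delta):=\frac{1+\sqrt{1-4\delta}}2.$$

**Theorem 3:** Let $\delta<1/4$, let every $q_j$ be unconstrained, and suppose all $\underline v_j<U(\delta)^2v_0$.

(a) For every instance of type $(\kappa,\delta,1)$, SOCR is feasible and exact. If $\delta\le\delta^*$, every solution has $v_j\le v_i$ on every line $(i,j)$.

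(b) If $\delta>\delta^*$, there is a three-bus instance of type $(\kappa,\delta,1)$, with ratio $\kappa$ on both lines, whose solutions have $v_1>v_0$.

The last result concerns heavy load, the other case named in [1, Remark 3].

**Theorem 4:** Consider a one-line network of $N$ lines, each of impedance $r(1+\mathbf i\kappa)$, with all $\underline q_j=-\infty$. Let the only real load be $p>0$ at bus $N$, and let $p_{\max}$ be the supremum of the loads $p$ for which OPF is feasible. With $c:=(K-1)^2/(2K^3)$,

$$cN^{-1/K}\le rp_{\max}/v_0\le N^{-1/K}.$$

If $p\ge p_{\max}/2$, every feasible point of OPF satisfies

$$(c/2)\,N^{1-1/K}\le\hat v/v_0\le(2/c)^{K-1}N^{1-1/K}.$$

For large $N$ these loads lie far beyond normal operation. They show that, for every $\kappa>0$, heavy load and the absence of generators together imply no bound on the voltage that is independent of the network size.

We now prove Theorem 1. Multiplying $s,S,\ell,v$ by a common positive constant preserves the equations, so **all proofs take $v_0=1$.**

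The loss differs from $\sum_kP_{0k}$ by a constant. Keeping the limits on $q$ implicit, we use the Lagrangian

$$\begin{aligned}\sum_kP_{0k}+\sum_{(i,j)\in\mathcal L}\Big[&\mu_j\cdot\Big(s_j+z\ell-S+\sum_kS_{jk}\Big)+\nu_{ij}\big(v_j-v_i+2z\cdot S-|z|^2\ell\big)\\&+\lambda_{ij}\big(|S|^2/v_i-\ell\big)+u_j(\underline v_j-v_j)\Big],\end{aligned}$$

where $\lambda,u\ge0$. Write $\mu_j=\alpha_j+\mathbf i\beta_j$ and set $\mu_0:=1$. The KKT conditions [13, Chap. 5] consist of feasibility, complementary slackness, and

$$\mu_j-\mu_i=2\lambda S/v_i+2\nu z,\qquad \lambda=\mu_j\cdot z-\nu|z|^2,\tag{9}$$

$$\nu_{ij}=u_j+\sum_k\big(\nu_{jk}+\lambda_{jk}\ell_{jk}/v_j\big),\tag{10}$$

$$q_j\text{ minimizes }\beta_jq\text{ over }\underline q_j\le q\le\bar q_j.\tag{11}$$

By (10), $\nu\ge0$. Since $P=P^{\rm lin}+L\ge0$, the real part of (9) then gives $\alpha_j\ge1$. Define $Y_{ij}:=\lambda_{ij}/(r_{ij}v_i)$ and

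$$y_j:=\sum_{\mathcal P_j}rYA,\qquad G_j:=\sum_{\mathcal P_j}r(YL+\nu),\qquad H_j:=\sum_{\mathcal P_j}r(2\nu+Yr\ell).$$

**Lemma 1:** Under the hypotheses of Theorem 1(a), SOCR is feasible and exact, and every solution has multipliers. For all buses and lines they satisfy $\beta_j\ge0$ and

$$|\mu_j-1|\le2(1+15\varepsilon)\delta,\qquad 1-3\varepsilon<v_j\le1+\varepsilon,\qquad 1-\varepsilon\le Y\le1+9\varepsilon,\tag{12}$$

$$\alpha_j=1+2\sum_{\mathcal P_j}rYP^{\rm lin}+2G_j,\tag{13}$$

$$G_j=\sum_{(h,k)\in\mathcal P_j}r_{hk}Y_{hk}\sum_{l\in\mathcal D_k}(\mu_l\cdot s_l-p_l)-\tfrac14|\mu_j-1|^2,\tag{14}$$

$$0\le G_j\le\tfrac{25}4\delta^2,\qquad |H_j-G_j|\le5\varepsilon G_j,\tag{15}$$

$$\alpha_jv_j\le1+K^2\hat vH_j.\tag{16}$$

If every line has ratio $\kappa$ and $\beta_j=0$, then also

$$\alpha_jv_j\ge1+K^2(1-3\varepsilon)H_j.\tag{17}$$

Lemma 1 is proved in the appendix.

*Proof of Theorem 1:* (a) Choose $j$ with $v_j=\hat v$, and put $m:=2(1+15\varepsilon)\delta$. The load $d_l$ is admissible, so (11) and (12) give

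$$\mu_l\cdot s_l-p_l\le(\mu_l-1)\cdot d_l\le m|d_l|.$$

By (13), $\alpha_j-1\ge2\gamma y_j+2G_j$. Hence (14) gives

$$G_j\le my_j-\gamma^2y_j^2.\tag{18}$$

Dividing (16) by $\hat v$ and using (15), we obtain

$$\Omega\le1-\alpha_j+K^2H_j\le(\kappa^2-1+5K^2\varepsilon)G_j-2\gamma y_j.\tag{19}$$

Since $0\le G_j\le my_j$, condition (8) makes the right side nonpositive.

To prove (7), put $y:=\min\{y_j,\delta\}$. By (12), $y\le y_j\le(1+9\varepsilon)y$, and so $my_j\le2\delta y+66\varepsilon\delta^2$. Also $b\delta^2\le\varepsilon^2$ and $5K^2\varepsilon G_j\le32\varepsilon^3$. Now (18) and (19) give

$$\Omega\le b(2\delta y-\gamma^2y^2)-2\gamma y+98\varepsilon^3\le W+100\varepsilon^3.$$

(b) The claim is trivial if $W=0$. Otherwise $\kappa>1$, $\gamma<b\delta$, and (6) has a maximizer $y\in(0,\delta]$.

Take lines $(0,1)$, $(1,2)$, $(1,3)$ with ratio $\kappa$ and resistances $y$, $\delta-y$, $R$. Bus 1 has no load. Bus 2 has the fixed load $d=\gamma+\mathbf i\sqrt{1-\gamma^2}$, and is merged with bus 1 if $y=\delta$. Bus 3 has $p_3=0$ and $q_3\in(-\infty,0]$. This instance has the required type.

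Setting $q_3=\ell_{13}=0$ bounds the optimal loss independently of $R$. Since $q_3^2=\ell_{13}v_3$, we may fix $R$ so large that $|q_3|\le\varepsilon$ at every solution. Condition (11) gives $\beta_3\le0$, so $\beta_3=0$ by Lemma 1. Therefore $\mu_3\cdot s_3=0$, and (13)–(14) become

$$\alpha_3=1+2\gamma y_3+2G_3,\qquad G_3=y_3\,(\mu_2-1)\cdot d-(\gamma y_3+G_3)^2.$$

Here $(1-\varepsilon)y\le y_3\le(1+9\varepsilon)y$. On the path to bus 2 we have $z\cdot d\ge0$, and (1) gives $S\cdot d\ge1-|q_3|$. By (9) and (12), $(\mu_2-1)\cdot d\ge2\delta(1-\varepsilon)^2$. Since $\delta\le\varepsilon/\sqrt2$, we also have $\gamma y_3+G_3\le\gamma y+14\varepsilon\delta$. Consequently

$$G_3\ge2\delta y(1-\varepsilon)^3-(\gamma y+14\varepsilon\delta)^2\ge2\delta y-\gamma^2y^2-47\varepsilon\delta^2.$$

Divide (17) by $v_3\le1+\varepsilon$, and use (15) and $\gamma\delta\le\varepsilon^2$. This gives

$$\begin{aligned}\Omega\ge1-1/v_3&\ge1-\alpha_3+K^2(1-9\varepsilon)G_3\\&=bG_3-9\varepsilon K^2G_3-2\gamma y_3\\&\ge W-(47+57+18)\varepsilon^3.\end{aligned}$$

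This proves (b). ■

## IV. CASE STUDY

Consider a lower limit of 0.95 p.u., so that $\underline v_j=0.9025v_0$. Theorem 1 applies with $\varepsilon=1/32$, because $1-3/32>0.9025$. For ordered networks at this loading, (7) gives $\Omega\le2\varepsilon^2+100\varepsilon^3<0.0051$. No voltage magnitude then exceeds that of the substation by more than 0.26%, wherever the capacitors are and however large they are. With looser lower bounds and $\varepsilon=1/16$, the corresponding figure is 1.7%.

Table I lists the loading at $\varepsilon=1/32$, a power factor for which (8) excludes overvoltage altogether, and the threshold of Theorem 3.

**TABLE I. VALUES OF THE CRITERIA**

| $\kappa$ | 0.5 | 1 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| $\delta=1/(32K)$ | 0.0280 | 0.0221 | 0.0140 | 0.0099 | 0.0031 |
| $\gamma$ sufficient for (8) | 0 | 0.02 | 0.08 | 0.14 | 0.53 |
| $\delta^*$ | 0.2469 | 0.2222 | 0.1389 | 0.0826 | 0.0097 |

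With unlimited compensation, Theorem 3 applies at this lower limit for all $\delta<0.0475$. The whole of that range is free of overvoltage if and only if $\kappa\le\sqrt{18}\approx4.24$. For $\kappa=10$, a loading of 1% is enough to produce overvoltage on three buses.

## V. CONCLUSION

We have determined how far the omission of voltage upper bounds in [1] can be justified, for loss minimization with no distributed generators, capacitors that can be switched off, and loose lower bounds. At light load, the ordering of $r/x$ is necessary and sufficient for the worst overvoltage to be at most of second order, and (6) gives its leading term. With unlimited compensation, overvoltage first becomes possible at the loading $\delta^*$, and under heavy load the peak voltage can grow as a power of the number of lines. The worst case for limited compensation at intermediate loads, and the case of active lower bounds, remain open.

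## APPENDIX

For a KKT point and a line $(i,j)$, define

$$E:=\nu v_i+\lambda\ell,\qquad F:=\nu v_j,\qquad T:=\mu_i\cdot S+E,\qquad C:=v_i-z\cdot S.$$

If $u=0$, then (10) reads $F_{ij}=\sum_kE_{jk}$.

**Lemma 2:** At a KKT point with $u=0$, every line $(i,j)$ satisfies

$$T=\mu_j\cdot(S-z\ell)+F=\sum_{k\in\mathcal D_j}\mu_k\cdot s_k,\tag{20}$$

$$(\mu_i+\mu_j)\cdot z=2\lambda C/v_i,\tag{21}$$

$$|\mu_j|^2-|\mu_i|^2=4\lambda T/v_i,\tag{22}$$

$$(\mu_j\cdot z)v_j-(\mu_i\cdot z)v_i=|z|^2(E+F),\tag{23}$$

$$(\mu_j\cdot z)E-\lambda F=\lambda E-(\mu_i\cdot z)\nu v_i\ge0.\tag{24}$$

*Proof:* Take inner products of the first equation in (9) with $S$ and $z$, and use $\lambda|S|^2=\lambda\ell v_i$. Together with the second equation in (9), this gives

$$\mu_j\cdot S=\mu_i\cdot S+2\lambda\ell+2\nu\,z\cdot S,$$

$$\mu_j\cdot z=\lambda+\nu|z|^2,\qquad \mu_i\cdot z=\lambda-\nu|z|^2-2\lambda\,z\cdot S/v_i.$$

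Substituting these and (2) gives (21), (23), and the first equality in (20). The second equality in (20) follows by induction from the leaves, using (1) and (10).

We also obtain $(\mu_i+\mu_j)\cdot S=2T-2\nu C$. Taking the inner product of (9) with $\mu_i+\mu_j$ and using (21) gives (22). Finally, both expressions in (24) expand to

$$\lambda^2\ell+2\lambda\nu\,z\cdot S+\nu^2|z|^2v_i=v_i|\mu_j-\mu_i|^2/4.\qquad■$$

For $t\in[0,1]$, let SOCR$(t)$ be the problem in which $p$ and all positive lower limits $\underline q_j$ are multiplied by $t$. Its residual load is $td$, so it has the same type as the original instance. Let $\mathcal K$ be the set of pairs consisting of $t$ and a KKT point of SOCR$(t)$. A feasible point is *strict* if (5) and the voltage lower bounds hold strictly.

**Lemma 3:** If SOCR has a strict point, then every SOCR$(t)$ has a solution, every solution has multipliers, and $\mathcal K$ is connected. At $t=0$, all $v_j=\mu_j=1$.

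*Proof:* SOCR$(0)$ has a strict point: take $s=0$ and a common small $\ell>0$. Its convex combinations with the given strict point are strict points of SOCR$(t)$, with slacks bounded below uniformly in $t$.

A bound on the loss bounds $\ell$. It then bounds $S$, $v$ and $q$, working outwards from bus 0. Hence solutions exist and are uniformly bounded. Slater's condition provides multipliers. Evaluating the Lagrangian at the strict points bounds $\lambda$ and $u$ uniformly, and (9)–(10) then bound $\nu$ and $\mu$.

The KKT conditions are closed, so $\mathcal K$ is compact. Its fiber over each $t$ is the nonempty convex set of saddle points of SOCR$(t)$. A compact set that maps continuously onto $[0,1]$ with connected fibers is connected.

At $t=0$ the solution has $\ell=0$, $S=0$ and $v=1$. It follows that $u=0$, $\nu=0$ and $\mu=1$. ■

**Lemma 4:** Consider a KKT point of an ordered instance with all $\kappa_{ij}\le\kappa$. Suppose $u=0$ and $\mu\cdot z>0$ at both ends of every line. Then $\lambda>0$, $\beta\ge0$, and $Q\le Q^{\rm lin}+\kappa L$ on every line.

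*Proof:* Equation (21) gives $\lambda>0$. By (9), $v_i(\beta_j-\beta_i)/(2\lambda)=Q+x\nu v_i/\lambda$. Hence (24) gives

$$Q-x\ell+\frac{xF}{\mu_j\cdot z}\ \le\ \frac{v_i(\beta_j-\beta_i)}{2\lambda}\ \le\ Q+\frac{xE}{\mu_i\cdot z}.\tag{25}$$

Suppose some $\beta_j$ is negative. Since $\beta_0=0$, there is a line $(i,j)$ with $\beta_j<\min\{0,\beta_i\}$. Choose one farthest from bus 0. By (11), $q_j=\bar q_j\ge0$.

The ordering gives $x_{jk}/(\mu_j\cdot z_{jk})\le x_{ij}/(\mu_j\cdot z_{ij})$, because the reciprocals are $\alpha_j/\kappa_{jk}+\beta_j$ and $\alpha_j/\kappa_{ij}+\beta_j$. By (1), (10) and the left inequality in (25),

$$\sum_k\Big(Q_{jk}+\frac{x_{jk}E_{jk}}{\mu_j\cdot z_{jk}}\Big)\le Q_{ij}-x_{ij}\ell_{ij}+\frac{x_{ij}F_{ij}}{\mu_j\cdot z_{ij}}<0.$$

So $j$ has a child $k$ whose term is negative. The right inequality in (25) gives $\beta_k<\beta_j$, contrary to the choice of $(i,j)$. Thus $\beta\ge0$.

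The bound on $Q$ follows by induction from the leaves. If $\beta_j=0$, then $\beta_j\le\beta_i$, and (9) gives $Q_{ij}\le0$. If $\beta_j>0$, then $q_j=\underline q_j\le\mathrm{Im}\,d_j$, and the bound follows from (1). ■

*Proof of Lemma 1:* We first construct a strict point. Take $s=d$ and $\ell=2A^2$, and define $S,v$ by (1)–(2). Exchanging the order of summation shows that the sum of $|z|A^2$ over $(i,j)$ and its downstream lines is at most $\varepsilon A_{ij}$. Hence

$$|S|\le(1+2\varepsilon)A,\qquad v\ge1-2\varepsilon(1+2\varepsilon)>1-3\varepsilon,\qquad |S|^2/v_i\le\tfrac{81}{55}A^2.$$

Replacing each $|d_k|$ in the definition of $A$ by a slightly larger number makes (5) strict on every line. So Lemma 3 applies.

Call a point of $\mathcal K$ *good* if $|\mu_j-1|\le4\delta$ and $v_j\ge1-3\varepsilon$ for all $j$. The good points form a nonempty closed set. We show that each of them satisfies (3) and all the asserted relations. By (12), the two defining inequalities are then strict, so the good set is also open and equals $\mathcal K$.

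*Step 1: the identities.* At a good point, $u=0$ and $r(1-4\varepsilon)\le\mu\cdot z\le r(1+4\varepsilon)$. Lemma 4 applies, and $\lambda>0$ gives (3). The real part of (9) is

$$\alpha_j-\alpha_i=2rYP^{\rm lin}+2r(YL+\nu),$$

which sums to (13). Subtracting twice this equation from (22) gives

$$|\mu_j-1|^2-|\mu_i-1|^2=4rY(T-P^{\rm lin})-4r(YL+\nu),$$

which sums to (14) by (20). Dividing (23) by $r$ gives

$$(\alpha_j+\kappa_{ij}\beta_j)v_j-(\alpha_i+\kappa_{ij}\beta_i)v_i=(1+\kappa_{ij}^2)\,r\big[(\nu+Yr\ell)v_i+\nu v_j\big].$$

Sum this along a path from bus 0. Since $\beta\ge0$ and the ratios do not increase, we obtain (16). If all ratios equal $\kappa$, the left side telescopes exactly, which gives (17).

*Step 2: bounds on $Y$, $G$, $H$ and $\hat v$.* By (9),

$$Y\le\frac{\mu_j\cdot z}{rv_i}\le\frac{1+4\varepsilon}{1-3\varepsilon}\le1+9\varepsilon.$$

By (21), $Y=(\mu_i+\mu_j)\cdot z/(2rC)$. Here $\mu\cdot z\ge r$ and $0<C=(v_i+v_j-|z|^2\ell)/2\le\hat v$. Thus $Y\ge1/\hat v$.

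Condition (11) gives $\mu_l\cdot s_l-p_l\le4\delta|d_l|$. By (14), $G_j\le4\delta y_j\le25\delta^2/4$. Since $H_j\le2G_j$, applying (16) at a bus of maximum voltage gives $1/\hat v\ge1-25\varepsilon^2/2$. Hence $\hat v\le1+\varepsilon$ and $Y\ge1-\varepsilon$.

The ratio of any two values of $Y$ is at most $\rho:=(1+9\varepsilon)(1+\varepsilon)$. By (10), $\nu_{ij}$ is the sum of $Yr\ell$ over the lines strictly downstream of $(i,j)$. The sum of $r\ell$ over the same lines is $L':=L-r\ell$. Therefore

$$|\nu-YL'|\le\frac{\rho-1}{\rho+1}(\nu+YL')\le5\varepsilon(\nu+YL).$$

Since $H_j-G_j=\sum_{\mathcal P_j}r(\nu-YL')$, this completes (15).

*Step 3: the strict bounds.* By (9) and Lemma 4, the real and imaginary parts of $\mu_j-1$ are nonnegative and at most those of

$$2\sum_{\mathcal P_j}rY(P^{\rm lin}+\mathbf iQ^{\rm lin})+2(1+\mathbf i\kappa)G_j.$$

Using $G_j\le4\delta y_j$, we obtain

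$$|\mu_j-1|\le2y_j+2KG_j\le2\delta\,\frac{(1+4\varepsilon)^2}{1-3\varepsilon}\le2(1+15\varepsilon)\delta<4\delta.$$

Finally, (2) and Lemma 4 give $v_i-v_j\le2rKA+2K^2rL$. Since $\sum_{\mathcal P_j}rL\le\hat vG_j$,

$$v_j\ge1-2\varepsilon-\tfrac{25}2(1+\varepsilon)\varepsilon^2>1-3\varepsilon.\qquad■$$

*Proof of Theorem 2:* For a reactive load vector $q$, put $\tilde Q_{hl}(q):=\sum_{n\in\mathcal D_l}q_n$ and $J(q):=\sum_{\mathcal L}r\tilde Q(q)^2$. The form $J$ is positive definite. Over the loads admissible at $t=1$, its unique minimizer $q^*$ has

$$\tilde Q_{ij}=\frac{r_{jk}}{r_{ij}+r_{jk}},\qquad\tilde Q_{jk}=-\frac{r_{ij}}{r_{ij}+r_{jk}},$$

and $\tilde Q=0$ on all other lines. For small $t$, the implicit function theorem gives a feasible point of OPF with load $tq^*$ and loss $t^2J(q^*)+O(t^3)$.

Every solution of either problem therefore has $\ell=O(t^2)$. By (1), (2) and (5), it has $S=O(t)$, $v=1+O(t)$, $P=O(t^2)$ and $Q=\tilde Q(q)+O(t^2)$. Its loss is at least $J(q)-O(t^3)$, so $q/t\to q^*$. Summing (2) along $\mathcal P_k$ gives the formula. ■

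*Proof of Theorem 3:* Write $U:=U(\delta)$. Define $I_{ij}:=P^{\rm lin}_{ij}/U$, $w_0:=1$ and $w_j:=w_i-r_{ij}I_{ij}$. Then $w_j\ge1-\delta/U=U$.

*Step 1: a comparison point.* On each line $(k,l)$ set

$$P'=w_kI_{kl},\qquad Q'=0,\qquad\ell'=I_{kl}^2+(w_l/U-1)p_l/r_{kl}.$$

The real part of (1) holds, and its imaginary part defines $q'$. Equation (2) gives $v'_l-v'_k\ge w_l^2-w_k^2$. Hence this point satisfies $v'\ge w^2$ and (5) on any subtree whose root $i$ has squared voltage at least $w_i^2$.

Now apply the construction with $p_l$ replaced by $p_l+\theta$ for small $\theta>0$, and with a slightly larger $\delta$. Adding $\theta/r_{kl}$ to each $\ell'_{kl}$ yields a strict point for the original loads. So Lemma 3 applies.

*Step 2: lower bounds on the voltages.* Consider a point of $\mathcal K$ with no active lower bound, and define $I,w$ from its loads. By (11), $\beta=0$, so each $\mu_j\ge1$ is real. By (21), $\lambda>0$ and $C>0$, so (3) holds. Equation (9) gives $Q\le0$, and (21)–(22) give

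$$\mu_j-\mu_i=2rT/C,\qquad C\ge v_i-rP.\tag{26}$$

Restrict the KKT conditions to $(i,j)$ and its downstream lines. By convexity, the point minimizes $P_{ij}$ on that subtree subject to (1), (2), (5) and $v>0$, with $v_i$ fixed. If $v_i\ge w_i^2$, Step 1 therefore gives $P_{ij}\le w_iI_{ij}$. Since $v_iv_j=|v_i-\bar zS|^2\ge C^2$, it follows that

$$C\ge v_i-rP\ge w_iw_j,\qquad\sqrt{v_j}\ge\sqrt{v_i}-rI\ge w_j.\tag{27}$$

By induction, (27) holds on every line, so $v_j\ge U^2>\underline v_j$. The points of $\mathcal K$ with no active lower bound thus form a nonempty set that is both open and closed. It is all of $\mathcal K$, and SOCR is exact.

*Step 3: the largest price.* Let $M:=\max_j\mu_j$. By (20), $0\le T\le MP^{\rm lin}$. By (26)–(27),

$$\mu_j-\mu_i\le2MU(1/w_j-1/w_i).$$

Summing along a path gives $M-1\le2M(1-U)$, so $M\le(1-4\delta)^{-1/2}$. If $\delta\le\delta^*$, this yields $M\le1+2/\kappa^2$.

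*Step 4: proof of (a).* We claim that on every line

$$2T\le(M+\mu_j)(P-r\ell),\qquad 2T\le(M+\mu_i)P.\tag{28}$$

Use induction from the leaves. The first inequality follows from the second on the lines leaving $j$, because $2\mu_jp_j\le(M+\mu_j)p_j$. To deduce the second, put $\tau:=rP/v_i<1$. Then $P-r\ell\le(1-\tau)P$, and (26) gives

$$2T\le(M+\mu_i)(1-\tau)P+2\tau T.$$

This proves (28).

Let $\delta\le\delta^*$. Then $M+\mu_l\le2\mu_lK^2/\kappa^2$ at every bus $l$. Since $\mu_iP=T-E$ and $\mu_j(P-r\ell)=T-F$, inequalities (28) give $K^2E\le T$ and $K^2F\le T$. By (23) and (26),

$$\mu_i(v_j-v_i)=(1+\kappa_{ij}^2)\,r(E+F)-2rTv_j/C.\tag{29}$$

If $v_j>v_i$, then $C\le\sqrt{v_iv_j}<v_j$, so the right side is nonpositive. This contradiction proves (a).

*Step 5: proof of (b).* Take lines $(0,1)$ and $(1,2)$ with ratio $\kappa$ and resistances $\theta$ and $\delta-\theta$. Let $p_1=0$ and $p_2=1$, so that $T=\mu_2$ on both lines. Suppose $v_1\le1$.

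Then $P_{12}-1=r_{12}\ell_{12}\ge(\delta-\theta)P_{12}^2$, which implies

$$P_{12}-1\ge a:=1/U(\delta-\theta)-1.$$

Since $\nu_{12}=0$, we have $E_{12}=\mu_2r_{12}\ell_{12}\ge aT$. Moreover, $E_{01}\ge F_{01}=E_{12}$. Applying (29) and (27) to line $(0,1)$ gives

$$v_1-1\ge2\theta T\Big(K^2a-\frac1{1-\theta/U}\Big).$$

Now $U(\delta^*)=K^2/(K^2+1)$ and $\delta>\delta^*$, so $K^2a$ tends to a limit greater than 1 as $\theta\downarrow0$. For small $\theta$ the right side is positive, a contradiction. ■

*Proof of Theorem 4:* Index each line by its sending bus, and set $P_N:=p$. At a feasible point,

$$0<P_{n+1}\le P_n(1-rP_n/v_n).$$

Hence $rP_0<1$ and $1/P_{n+1}\ge1/P_n+r/v_n$. Summing gives $\hat v\ge Nrp$.

We next show that $v_nP_n^{K-1}$ is non-increasing. Put $\zeta:=1+\mathbf i\kappa$. For $0\le\tau\le r$, interpolate along line $n$ by

$$S(\tau)=S_n-\tau\zeta\ell_n,\qquad v(\tau)=v_n-2\tau\,\zeta\cdot S_n+\tau^2K^2\ell_n.$$

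Then $\ell_nv=|S|^2>0$, $dP/d\tau=-\ell_n$ and $dv/d\tau=-2(P+\kappa Q)$. Since $\kappa^2=(K+1)(K-1)$,

$$\frac{d}{d\tau}\ln(vP^{K-1})=-\frac{(K+1)P^2+2\kappa PQ+(K-1)Q^2}{vP}\le0.$$

Because $P_n\ge p$ and $rP_0<1$, we conclude that

$$Nrp\le\hat v\le(rp)^{1-K}.\tag{30}$$

In particular, $rp_{\max}\le N^{-1/K}$.

For the lower bound, choose $Q_n=-(K+1)P_n/\kappa$ on every line. Put $t_n:=rP_n/v_n$ and $B:=2K/(K-1)$, and start from $0<t_0\le1/(KB)$. Equations (1)–(3) give

$$P_{n+1}=(1-Bt_n)P_n,\qquad v_{n+1}\ge(1+2Kt_n)v_n.$$

Thus $1/t_{n+1}\ge1/t_n+B+2K=1/t_n+KB$, and so $Bt_n\le1/(K(n+1))$. The voltages increase, and all reactive loads determined by (1) are negative. The point is therefore feasible with $p=P_N$.

Take $t_0=1/(KB)$. Since $1-1/(Kn)\ge(1-1/n)^{1/K}$ for $n\ge2$,

$$rP_N\ge\frac1{KB}\prod_{n=1}^N\Big(1-\frac1{Kn}\Big)\ge\frac{1-1/K}{KB}\,N^{-1/K}=cN^{-1/K}.$$

The bounds on $\hat v$ now follow from (30). ■
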